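# Sparse Linear Bandits with Moving Sparsity Support: Minimax Regret on the Hypercube and on $l_p$-Balls with $p>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial linear bandits in which every loss vector has at most $k$ nonzero entries, and these entries move freely within an unknown set of $s$ coordinates. On the hypercube, Jang, Tran and Cesa-Bianchi (2026) obtained regret $O(s\sqrt T\log T)$, which does not benefit from small $k$. We give an algorithm that knows neither $k$ nor $s$ and has regret $O(\min\{s\sqrt T,(ks\log T)^{1/3}T^{2/3}\})$. We then determine the minimax regret on every $l_p$-ball with $p\in(2,\infty]$, for all sparsity levels, dimensions and horizons, up to a factor $O(\log T)$ on either side. With $1/p+1/q=1$, the rate for $k\ge2$ is

$$\min\Big\{T,\ k^{1/p}T^{1/q},\ (k^qs^{2-q}T^2)^{1/(2+q)},\ s\sqrt T\Big\}.$$

For $k=1$ it drops to the full-information rate. The ambient dimension plays no role in either case.

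## 1 INTRODUCTION

In an adversarial linear bandit, a learner repeatedly picks a point of a set $\mathcal A\subset\mathbb R^d$ and sees only its inner product with a hidden loss vector. The regret normally grows polynomially with $d$, and one hopes that sparsity of the losses removes this growth.

Jang et al. (2026) showed that it does when all losses are supported on one unknown set of $s$ coordinates. Their Theorem 2.2 gives regret $O(s\sqrt T\log T)$ on $[-1,1]^d$. They justified the assumption by an $\Omega(d\sqrt T)$ lower bound for 1-sparse losses with moving support on the vertex set $\{-1,1\}^d$. They left moving supports on general $l_p$-balls open.

Their assumption counts the coordinates that are ever relevant, although far fewer may be relevant in any one round. This leads to the following question.

*How does the minimax regret depend on the number $k$ of coordinates active in one round and on the number $s$ active over the whole game?*

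**Main contributions.** We answer this question for all $p>2$. Complete proofs are in the appendix.

- On the hypercube we obtain regret $O(\min\{s\sqrt T,(ks\log T)^{1/3}T^{2/3}\})$ without knowing $k$ or $s$. This is always at least as good as the bound of Jang et al., and it is polynomially better when $ks\ll T\ll s^4/k^2$.
- We characterize the minimax regret on $l_p$-balls for every $p\in(2,\infty]$ and every $1\le k\le s\le d$. In particular, for finite $p$ and unrestricted supports, the best dimension-free rate is $\widetilde\Theta(k^{1/p}T^{1-1/p})$ when $T\ge k$.
- We find a jump between $k=1$ and $k=2$. On the solid cube with unrestricted supports and large $T$, the minimax regret is $\widetilde\Theta(\sqrt{dT})$ for $k=1$ and $\widetilde\Theta(d\sqrt T)$ for $k=2$. Thus the 1-sparse lower bound for the vertex set does not extend to the solid cube.

**Technical challenges.** An action whose entries have very different magnitudes can reveal one active coordinate. However, the probability of revealing a given coordinate depends on the unknown number of active ones, so ordinary importance weighting is biased. We cancel this bias with a signed weight, and we estimate the remaining bias from the same observation.

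The lower bound must hold against such actions too. A sparse adversary cannot put noise on every coordinate, so the feedback is a mixture whose components the learner can try to separate.

**Notations.** $\mathcal B_p$ is the unit $l_p$-ball of $\mathbb R^d$, and $q\in[1,2)$ is conjugate to $p\in(2,\infty]$. We use $1/\infty=0$ and $0^0=1$. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. For a 1-sparse vector $g$, $|g|$ is the common value of its $l_r$-norms. The letters $c,C$ denote positive universal constants, independent of $p$. Throughout, $T\ge3$ and $m=\lceil\log_2T\rceil$.

**Related Work.** Table 1 lists the closest results. Appendix A discusses them and credits the techniques we borrow.

| Work | Action set | Losses | Regret |
|---|---|---|---|
| Bubeck et al. (2018) | $\mathcal B_p$, $p>2$ | dense | $\widetilde\Theta(d\sqrt T)$ for large $T$ |
| Kerdreux et al. (2021) | $\mathcal B_p$, $2<p<\infty$ | dense | $\widetilde O(d^{1/p}T^{1/q})$ |
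| Jang et al. (2026) | $\{-1,1\}^d$ | $k=1$, $s=d$ | $\Omega(d\sqrt T)$ |
| Jang et al. (2026) | $\mathcal B_\infty$ | $s$ unknown | $O(s\sqrt T\log T)$ |
| Theorem 2.4 | $\mathcal B_\infty$ | $k,s$ unknown | $O(\min\{s\sqrt T,(ks\log T)^{1/3}T^{2/3}\})$ |
| Theorem 2.1 | $\mathcal B_p$, $p>2$ | all $k,s$ | $\widetilde\Theta(\mathfrak r)$ for all $T$, see (1) |

Table 1: Regret bounds for adversarial linear bandits with $p>2$.

## 2 SPARSE ADVERSARIAL LINEAR BANDITS WITH MOVING SUPPORT

We use the protocol of Jang et al. (2026). An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\mathcal B_q$. In round $t$ the learner plays $A_t\in\mathcal B_p$ and observes the real number $\langle\ell_t,A_t\rangle$ exactly. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\langle\ell_t,A_t\rangle-\min_{a\in\mathcal B_p}\sum_{t=1}^T\langle\ell_t,a\rangle .$$

**Assumption 1.** Every $\ell_t$ has at most $k$ nonzero entries, and $S=\bigcup_t\operatorname{supp}(\ell_t)$ has at most $s$ elements.

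The fixed-support model is the case $k=s$. Unrestricted supports are the case $s=d$. Let $\mathrm{Reg}^*_T$ be the minimax regret under Assumption 1, with $S$ unknown, and define

$$\mathfrak r=\begin{cases}\min\big\{T,\ k^{1/p}T^{1/q},\ (k^qs^{2-q}T^2)^{1/(2+q)},\ s\sqrt T\big\},&k\ge2,\\[2pt] \min\{s,T\}^{1/2-1/p}\sqrt T,&k=1.\end{cases}\tag{1}$$

**Theorem 2.1** (Minimax regret). *For all $p\in(2,\infty]$, $1\le k\le s\le d$ and $T\ge3$,*

$$c\,\mathfrak r/\log T\ \le\ \mathrm{Reg}^*_T\ \le\ C\,\mathfrak r\log T .$$

For $k\ge2$, the four terms of (1) attain the minimum in the order written. The transitions occur at $T=k$, $T=ks^q$ and $T=(s^2/k)^{2q/(2-q)}$. Theorem 2.1 follows from Theorems 2.7, 2.8 and 3.1.

### 2.1 Estimating a Sparse Loss from One Observation

Set $\delta=1/(dT^3)$ and $Q=8d^2/\delta$. A **probe** is the following random action. Draw $\iota$ uniformly from $[Q]$, and draw independent standard exponentials $U_1,\dots,U_d$. Put

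$$\Lambda=Q^{2\iota},\qquad \kappa=e^{-\Lambda/Q},\qquad x_i=e^{-\Lambda U_i}/d .$$

Then $x\in\mathcal B_1$ and $\mathbb E\|x\|_1=\mathbb E(1+\Lambda)^{-1}\le\delta$.

Given the feedback $y$, the **decoder** looks for the first $i$ with $\kappa/2\le|y/x_i|\le2$ and returns $(i,y/x_i)$. If there is no such $i$, it returns "empty".

**Lemma 2.2.** *Fix $\ell\in[-1,1]^d$ and let $J=\{i:|\ell_i|\ge\kappa\}$. Then $J$ is independent of $U$, and $\{i:|\ell_i|\ge\delta\}\subset J\subset\operatorname{supp}(\ell)$. With probability at least $1-\delta$, the decoder returns "empty" if $J=\varnothing$, and otherwise returns $(I,z)$ with*

$$I=\arg\min_{i\in J}U_i,\qquad |z-\ell_I|\le\delta|\ell_I| .$$

We always analyze the *ideal run*, in which a faulty output is replaced by the correct one, with $z=\ell_I$. The ideal and actual runs differ with probability at most $T\delta$. Their regrets therefore differ by at most $2T^2\delta\le1$.

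Let $P_j(u)=\sum_{i=0}^j\binom ji(-u)^i/i!$ be the Laguerre polynomials. For a real sparsity guess $K\ge1$, define

$$f_K(u)=Ke^{-Ku}\sum_{j<m}P_j(Ku),\qquad g=f_K(U_I)\,z\,e_I,\qquad Z=e^{-KU_I}P_{m-1}(KU_I).\tag{2}$$

If the output is "empty", set $g=0$ and $Z=0$. The vector $g$ estimates the loss, and $Z$ measures its bias.

**Lemma 2.3.** *For $\ell\in\mathcal B_q$, the ideal output satisfies:*

1. *$\mathbb EZ\ge0$ and $\|\mathbb Eg-\ell\|_q\le\mathbb EZ+1/T$;*
2. *$\mathbb EZ\le1/T$ if $\|\ell\|_0\le K$;*
3. *$|Z|\le1$, $|g|\le2mK$, and $\mathbb E|g|^r\le3mK^{r-1}$ for every $r\in[q,2]$.*

**Remark 1.** Probes have extremely small entries and rely on the exact feedback of the model. Our results describe the minimax value of that model. We make no claim of robustness to noise or rounding.

### 2.2 A Sparsity-Agnostic Algorithm on the Hypercube

Algorithm 1 maintains a set $S_t$ of identified coordinates and a guess $K_t$ of $k$. In each round it uses whichever of two learners has the smaller predicted regret. The guess grows when the accumulated bias estimate $W_t$ becomes large.

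**Algorithm 1** Probing with Bias Tracking

Set $H=(mT^2)^{1/3}$, $S_1=\varnothing$ and $W_1=0$. For each coordinate, start one copy of Exp3 on the arms $\{-1,1\}$ and one copy of AdaGrad on $[-1,1]$. In round $t$:

1. Put $n_t=|S_t|+1$, $K_t=\max\{1,\max_{\tau\le t}W_\tau/H\}^3$ and $R_t=\min\{n_t\sqrt T,\ (K_tn_t)^{1/3}H\}$.
2. If $R_t>T$, play $0$ in all remaining rounds. Otherwise set $\gamma_t=R_t/T$.
3. If $R_t=n_t\sqrt T$, this is a *vertex round*.
   - With probability $\gamma_t$, play a probe with its entries in $S_t$ set to zero. Add the decoded index, if any, to $S_t$.
   - Otherwise play the vector of Exp3 arms, observe $y$, and give every Exp3 copy the loss $(1+y)/2$.
4. Otherwise this is an *interior round*.
   - With probability $\gamma_t$, play a probe and add the decoded index, if any, to $S_t$. Compute (2) with $K=K_t$, pass $\hat\ell_t=g/\gamma_t$ to AdaGrad, and add $Z/\gamma_t$ to $W_t$.
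   - Otherwise play the AdaGrad iterate $w_t$ and set $\hat\ell_t=0$.

**Theorem 2.4** (Regret upper bound on the hypercube). *Let $p=\infty$ and suppose that Assumption 1 holds. Algorithm 1, which uses neither $k$ nor $s$, satisfies*

$$\mathrm{Reg}_T\le C\min\big\{s\sqrt T,\ (ks\log T)^{1/3}T^{2/3}\big\}.$$

**Remark 2.** The bound becomes nontrivial after about $ks\log T$ rounds, compared with $s^2\log^2T$ for Jang et al. (2026). For example, when $k=2$ and $T=s^2$, their bound exceeds $T$ and ours is $\widetilde O(T^{5/6})$.

**Proof sketch of Theorem 2.4.** Once $K_t\ge k$, the process $W_t$ is almost a martingale, so the guess stays of order $k$. The probes, the Exp3 regret, the unidentified coordinates, the bias and the AdaGrad regret are then each charged to a common upper bound on $R_t$. See Appendix C.

**Technical novelties.** A signed weight could leave a bias of either sign, and biases from different rounds could then cancel in $W_t$. The Laguerre weight leaves the relative bias $(\nu/(K+\nu))^m$, where $\nu=|J|$. This is nonnegative, and $Z$ is a bounded unbiased estimate of it. One scalar therefore tracks the total bias.

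### 2.3 Probing on $l_p$-Balls

Let $\mathcal K\subset\mathcal B_p$ be a symmetric convex body. Write $N(L)=\max_{v\in\mathcal K}\langle v,L\rangle$, and let $v(L)$ be a maximizer. We call $\mathcal K$ **$(r,\mu)$-regular** if, for all $L\ne0$ and all 1-sparse $g$,

$$N(L+g)\le N(L)+\langle v(L),g\rangle+\mu N(L)^{1-r}|g|^r .\tag{3}$$

**Algorithm 2** Probing on a Regular Body

The inputs are $\mathcal K$, $k$ and $\Gamma>0$. Set $\hat L_1=0$. In round $t$:

1. Set $\gamma_t=\Gamma/(\Gamma+N(\hat L_t))$.
2. With probability $\gamma_t$, play a probe, compute (2) with $K=k$, and set $\hat\ell_t=g/\gamma_t$. Otherwise play $-v(\hat L_t)$ and set $\hat\ell_t=0$.
3. Set $\hat L_{t+1}=\hat L_t+\hat\ell_t$.

**Proposition 2.5.** *Suppose that Assumption 1 holds and $T\ge k$. Let $\mathcal K$ be $(r,\mu)$-regular with $r\in[q,2]$ and $\mu\ge1$. Put $\Gamma_0=(\mu T)^{1/r}k^{1-1/r}$ and $\Gamma=\max\{\Gamma_0,4mk\}$. The regret of Algorithm 2 against the best point of $\mathcal K$ is at most $C\Gamma_0\log T$.*

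**Lemma 2.6.** *(i) For $p<\infty$, the ball $\mathcal B_p$ is $(q,2)$-regular.*

*(ii) For every $\varepsilon\in(0,1]$ there is a $\big(2,\,2(s/\varepsilon)^{1-2/p}\big)$-regular body $\mathcal K\subset\mathcal B_p$ that contains $(1-\varepsilon)a$ for every $s$-sparse $a\in\mathcal B_p$.*

**Theorem 2.7** (Regret upper bound on $l_p$-balls). *Under Assumption 1 with $k\ge2$, a learner who knows $k$ and $s$ can guarantee $\mathrm{Reg}_T\le C\mathfrak r\log T$.*

**Proof sketch of Theorem 2.7.** The two parts of Lemma 2.6, inserted in Proposition 2.5, give the second and third terms of (1). For the fourth term, we assign coordinates to an $s$-dimensional bandit algorithm as probes identify them. See Appendix D.

### 2.4 One-Sparse Losses

When $k=1$, the learner can probe some coordinates while exploiting the others, because only one coordinate affects the feedback. For $b>0$, let

$$\phi(L,b)=b+|L|-b\log(1+|L|/b).$$

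**Algorithm 3** Coordinatewise Probing

Start with $\hat L=b=0\in\mathbb R^d$. In each round:

1. If $b_i=0$, put $\phi_i=w_i=0$ and $\gamma_i=1$. Otherwise put $\phi_i=\phi(\hat L_i,b_i)$, $w_i=(\phi_i/\|\phi\|_q)^{q-1}$ and $\gamma_i=b_i/(b_i+|\hat L_i|)$.
2. Draw a probe $x$. Independently for each $i$, set $A_i=x_i$ with probability $\gamma_i$, and otherwise set $A_i=-(1-\|x\|_1)w_i\operatorname{sgn}(\hat L_i)$. Play $A$ and run the decoder.
3. If the output is $(i,z)$, add $z/\gamma_i$ to $\hat L_i$. Then set $b_i\leftarrow10$ if $b_i=0$, and $b_i\leftarrow\sqrt{b_i^2+1/\gamma_i}$ otherwise.

**Theorem 2.8** (Regret upper bound for $k=1$). *Under Assumption 1 with $k=1$, Algorithm 3 satisfies $\mathrm{Reg}_T\le C\min\{s,T\}^{1/2-1/p}\sqrt T\log T$.*

The proof, in Appendix E, tracks the potential $\|\phi\|_q$ and charges its second-order terms to the growth of $\|b\|_q$.

## 3 A MATCHING LOWER BOUND

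**Theorem 3.1** (Regret lower bound). *For all $p\in(2,\infty]$, $1\le k\le s\le d$ and $T\ge3$, we have $\mathrm{Reg}^*_T\ge c\,\mathfrak r/\log T$. This holds even if the learner is given $S$.*

**Proof sketch of Theorem 3.1.** For $k\ge2$, one *anchor* coordinate is always active, with constant mean and constant variance. The other coordinates form blocks of size less than $k$, and each block is divided into groups. In each round one random group carries a signal, and weak noise covers its whole block.

A learner who exploits the anchor sees the signal only through the anchor's noise. A learner who abandons the anchor pays a constant, and can then try to distinguish the groups by scale. The block noise leaves only $O(\log k)$ usable scales. We bound the Fisher information in both cases. See Appendix F.

## 4 CONCLUSIONS

For $p>2$, the per-round sparsity and the total support size determine the minimax regret up to logarithmic factors. For $k\ge2$, the rate $s\sqrt T$ is the last of up to four regimes, and it is optimal only for long horizons.

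Several limitations remain. The two sides of Theorem 2.1 differ by a factor of order $\log^2T$. For finite $p$ and $k\ge2$, our algorithms need $k$ and $s$. All upper bounds assume an oblivious adversary and exact feedback.

## A Related Works

**Sparse adversarial bandits.** Kwon and Perchet (2016) and Bubeck et al. (2018) treat moving supports in the multi-armed problem. The closest work to ours is Jang et al. (2026), from which we take the model and the strategy of identifying coordinates during play.

Running one bandit algorithm per coordinate of the hypercube goes back at least to the full-bandit extension in Zimmert et al. (2019). That reduction alone gives $O(s\sqrt T)$, so we do not claim this branch of Theorem 2.4 as new. The interaction between coordinates discussed in Remark 1 of Jang et al. is harmless here, because Exp3 tolerates adaptive losses.

**Adversarial linear bandits on $l_p$-balls.** Algorithm 2 uses the potential and exploration rate of Bubeck et al. (2012), as extended to uniformly convex sets by Kerdreux et al. (2021). Bubeck et al. (2018) proved the asymptotic rate for dense losses and $p>2$. Their proof uses an anchor coordinate, which we adopt. The exponent $2/(2+q)$ appears in their lower bound for the more restrictive "starved" protocol.

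Johnson et al. (2025) study the full-information problem, and show that dense bandit problems admit no sublinear regret in high dimension. Jacobsen et al. (2026) and Mayo (2026) give recent lower and high-probability bounds for dense losses on the Euclidean ball.

**Borrowed techniques.** Shamir (2015, Section 5) observed that exact feedback on a continuous action set can reveal a loss vector drawn from a finite set. Our probe is related to that observation, to the ratio statistics of Li and Zhang (2013), and to the exponential ranks of Cohen (1997). Paying for occasional observations is the idea of label-efficient prediction (Cesa-Bianchi et al., 2005). The integration by parts in Appendix F is the one behind the van Trees inequality (Gill and Levit, 1995) and the fingerprinting lemma (Bun et al., 2017).

## B Proof of Subsection 2.1

### B.1 Proof of Lemma 2.2

We have $\kappa\le e^{-Q}\le\delta/(8d^2)$, and $J$ depends only on $\iota$. This gives the first claims. Let $\mathcal E$ be the event that:

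- no $|\ell_i|$ lies in $[e^{-\Lambda Q},e^{-\Lambda/Q})$;
- $2/Q\le U_i\le Q/2$ for all $i$;
- $|U_i-U_j|\ge2/Q$ for all $i\ne j$.

The intervals in the first condition are disjoint for different $\iota$, so that condition fails with probability at most $d/Q$. The second fails with probability at most $4d/Q$. Since $|U_i-U_j|$ is a standard exponential, the third fails with probability at most $d^2/Q$. Hence $\mathbb P(\mathcal E^c)\le\delta$.

Assume $\mathcal E$. Any two entries of $x$ differ by a factor of at least $\kappa^{-2}$. For $j\notin J$ and any $i$,

$$|\ell_j|x_j/x_i\le e^{-\Lambda Q/2}\le\kappa^2 .$$

If $J=\varnothing$, then $|y/x_i|\le d\kappa^2<\kappa/2$ for all $i$, and the output is "empty".

Otherwise $x_j/x_I\le\kappa^2$ for $j\in J\setminus\{I\}$. Therefore

$$|y/x_I-\ell_I|\le d\kappa^2\le\delta|\ell_I|,$$

and so $|y/x_I|\in[\kappa/2,2]$. For $i\ne I$, the ratio $|y/x_i|$ is either at most $2\kappa^2<\kappa/2$ or at least $1/(2\kappa)>2$. The decoder therefore returns $I$. ∎

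### B.2 Proof of Lemma 2.3

We use the classical bound $|P_j(u)|\le e^{u/2}$ for $u\ge0$ (Abramowitz and Stegun, 1964, 22.14.12). It gives $|Z|\le1$ and $|f_K(u)|\le mKe^{-Ku/2}$. Thus $|g|\le2mK$ and $\int_0^\infty|f_K|\le2m$.

Termwise integration gives $\int_0^\infty e^{-wu}P_j(u)\,du=(w-1)^j/w^{j+1}$ for $\operatorname{Re}w>0$. Put $\beta(\nu)=(\nu/(K+\nu))^m$. For $\operatorname{Re}\nu\ge0$ we obtain

$$\int_0^\infty f_K(u)e^{-\nu u}du=1-\beta(\nu),\qquad \int_0^\infty \nu e^{-\nu u}e^{-Ku}P_{m-1}(Ku)\,du=\beta(\nu).\tag{4}$$

Condition on $J$ and let $\nu=|J|$. For $i\in J$, we have $\mathbb P(I=i,U_I\in du\mid J)=e^{-\nu u}du$. By (4),

$$\mathbb E[f_K(U_I)\ell_Ie_I\mid J]=(1-\beta(\nu))\ell_J,\qquad\mathbb E[Z\mid J]=\beta(\nu).$$

Both sides of each identity are zero when $J=\varnothing$. Replacing $\ell_I$ by $z$ changes the first mean by at most $2md\delta$ in $l_1$-norm, and $\|\ell-\ell_J\|_1\le d\delta$. Since $(2m+1)d\delta\le1/T$, item 1 follows. Item 2 follows from $\beta(\nu)\le2^{-m}$ for $\nu\le K$.

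For real $\omega$, we have $|1-\beta(\mathrm i\omega)|\le\min\{2,mK/|\omega|\}$. Plancherel's theorem and (4) give

$$\int_0^\infty f_K^2\le\frac{8mK}{2\pi}\le2mK .$$

Hölder's inequality then gives $\int|f_K|^r\le2mK^{r-1}$ for $r\in[1,2]$. Finally, for $r\in[q,2]$,

$$\mathbb E|g|^r\le(1+\delta)^r\|\ell\|_r^r\int|f_K|^r\le3mK^{r-1}.\qquad∎$$

## C Proof of Theorem 2.4

We use two standard guarantees, which also specify the subroutines.

- **Exp3** (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Take two arms, losses in $[0,1]$ and learning rate $\sqrt{(\log2)/T}$. Over at most $T$ rounds, the expected regret against each fixed arm is at most $2\sqrt T$. The losses may depend on the past and on randomness independent of the current draw.
- **AdaGrad** (McMahan and Streeter, 2010; Duchi et al., 2011). Run projected gradient descent on $[-1,1]$ with gradients $c_t$ and steps $(2/\sum_{\tau\le t}c_\tau^2)^{1/2}$. On every sequence, its regret is at most $(8\sum_tc_t^2)^{1/2}$.

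Fix an optimal action $a$. In the ideal run $S_t\subset S$, so $n_t\le2s$. Let $\bar K=K_{T+1}$ and

$$\bar R=\min\{2s\sqrt T,\ (2s\bar K)^{1/3}H\}.$$

Then $R_t\le\bar R$ for all $t$. For an interior round, let $\beta_t=\mathbb E_t[W_{t+1}-W_t]$, where $\mathbb E_t$ conditions on the past. This equals the quantity $\mathbb EZ$ of Lemma 2.3.

**The guess stays small.** Write $W_t=\sum_{\tau<t}\beta_\tau+M_t$, where the sum is over interior rounds and $M$ is a martingale. In these rounds $\gamma_t\ge H/T$. Hence the jumps of $W$ are at most $T/H\le H$, and $\mathbb EM_{T+1}^2\le T^2/H\le H^2$.

From the first time that $W_t\ge k^{1/3}H$, we have $K_t\ge k$ and therefore $\beta_t\le1/T$. It follows that

$$\max_tW_t\le(k^{1/3}+1)H+1+2\max_t|M_t| .$$

Doob's inequality gives $(\mathbb E\bar K^{2/3})^{1/2}\le k^{1/3}+6$. Thus

$$(\mathbb E\bar R^2)^{1/2}\le C\min\{s\sqrt T,(ks)^{1/3}H\}.\tag{5}$$

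**Probes and stopping.** We charge 2 for each probe, which costs at most $2\,\mathbb E\sum_t\gamma_t\le2\,\mathbb E\bar R$ in total. If the algorithm stops, the remaining rounds cost at most $T\le\bar R$.

**Vertex rounds.** Condition on all probes and on the randomness that decides when to probe. Since the adversary is oblivious, this fixes $S_t$, $R_t$ and the type of every round. It leaves the randomness of Exp3 untouched.

In a vertex round without a probe, copy $i$ faces the loss

$$\sigma\mapsto\tfrac12\Big(1+\sigma\ell_{t,i}+\sum_{j\ne i}A_{t,j}\ell_{t,j}\Big)\in[0,1].$$

Given the past, this function is independent of $A_{t,i}$. So coordinate $i$ contributes at most $4\sqrt T$ to the expected regret of these rounds.

Let $t^*$ be the last vertex round. The coordinates of $S_{t^*}$ contribute at most $4n_{t^*}\sqrt T\le4\bar R$.

Call a vertex round *open* if $|\ell_{t,i}|\ge\delta$ for some $i\notin S_t$. The coordinates outside $S_{t^*}$ contribute at most 2 in an open round, and at most $2d\delta$ in any other vertex round. By Lemma 2.2, applied to $(\ell_t)_{S_t^c}$, an open round enlarges $S_t$ with probability $\gamma_t\ge T^{-1/2}$. Vertex rounds produce at most $n_{t^*}$ enlargements. Removing the conditioning, the expected number of open rounds is therefore at most $\sqrt T\,\mathbb En_{t^*}\le\mathbb E\bar R$.

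**Interior rounds.** All sums over $t$ below range over interior rounds. By Lemma 2.3,

$$\mathbb E\sum_t\langle\ell_t,w_t-a\rangle\le\mathbb E\sum_t\langle\hat\ell_t,w_t-a\rangle+2\,\mathbb EW_{T+1}+2 .$$

If $t$ is the last interior round, then $W_{T+1}\le K_t^{1/3}H+H\le2R_t$. Hence $\mathbb EW_{T+1}\le2\,\mathbb E\bar R$.

List the coordinates $i_1,i_2,\dots$ in the order of their identification. If $\hat\ell_{t,i_j}\ne0$, then $j\le n_t$. The AdaGrad bound, Cauchy–Schwarz and $\sum_{j\le s}j^{-2/3}\le3s^{1/3}$ give

$$\sum_t\langle\hat\ell_t,w_t-a\rangle\le\sum_j\Big(8\sum_t\hat\ell_{t,i_j}^2\Big)^{1/2}\le\Big(24s^{1/3}\sum_tn_t^{2/3}|\hat\ell_t|^2\Big)^{1/2}.$$

In an interior round $R_t^3=K_tn_tmT^2$. By Lemma 2.3,

$$s^{1/3}n_t^{2/3}\,\mathbb E_t|\hat\ell_t|^2\le\frac{3s^{1/3}n_t^{2/3}mK_tT}{R_t}=\frac{3s^{1/3}}T\min\big\{n_t^{5/3}T,\ K_t^{2/3}n_t^{1/3}H^2\big\}\le\frac{3\bar R^2}T .$$

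The expected AdaGrad regret is thus at most $9(\mathbb E\bar R^2)^{1/2}$.

Adding all contributions gives $\mathrm{Reg}_T\le C(\mathbb E\bar R^2)^{1/2}+C$. Now apply (5). ∎

## D Proof of Subsection 2.3

### D.1 Proof of Proposition 2.5

Let $h(u)=u-\Gamma\log(1+u/\Gamma)$ and $N_t=N(\hat L_t)$. Then $h'(N_t)=1-\gamma_t$ and $h''(u)=\Gamma/(\Gamma+u)^2$. Also,

$$|N_{t+1}-N_t|\le|\hat\ell_t|\le2mk/\gamma_t\le(\Gamma+N_t)/2 .$$

So $h''\le4\gamma_t^2/\Gamma$ between $N_t$ and $N_{t+1}$. With $v_t=v(\hat L_t)$, Taylor's theorem and (3) give

$$h(N_{t+1})-h(N_t)\le(1-\gamma_t)\big(\langle v_t,\hat\ell_t\rangle+\mu N_t^{1-r}|\hat\ell_t|^r\big)+2\gamma_t^2|\hat\ell_t|^2/\Gamma .$$

When $N_t=0$, the first term is absent. Take conditional expectations, using Lemma 2.3 and $\gamma_tN_t=\Gamma(1-\gamma_t)$:

$$\mathbb E_t[h(N_{t+1})-h(N_t)]\le(1-\gamma_t)\langle v_t,\ell_t\rangle+\frac2T+3m\mu\Big(\frac k\Gamma\Big)^{r-1}+\frac{6mk}\Gamma .$$

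The learner's conditional expected loss is at most $-(1-\gamma_t)\langle v_t,\ell_t\rangle+\delta$.

The function $h\circ N$ is convex and 1-Lipschitz for $\|\cdot\|_q$. With $L=\sum_t\ell_t$, Jensen's inequality and Lemma 2.3 give

$$\mathbb Eh(N_{T+1})\ge h(N(L))-2\ge N(L)-\Gamma\log(1+T/\Gamma)-2 .$$

The best point of $\mathcal K$ has loss $-N(L)$. Summing over $t$, the regret is at most

$$\Gamma\log(1+T/\Gamma)+9m\mu T(k/\Gamma)^{r-1}+C .$$

The second term is at most $9m\Gamma_0$. If $\Gamma=\Gamma_0$, the first is at most $\Gamma_0\log(1+T)$. Otherwise it is at most $\sqrt{\Gamma T}=2\sqrt{mkT}\le2m\Gamma_0$, because $T\ge k$ implies $\Gamma_0\ge\sqrt{kT}$. ∎

### D.2 Proof of Lemma 2.6

**(i)** Here $N=\|\cdot\|_q$. The map $a\mapsto|a|^{q-1}\operatorname{sgn}(a)$ is $(q-1)$-Hölder with constant 2. Hence

$$|a+b|^q\le|a|^q+q|a|^{q-1}\operatorname{sgn}(a)\,b+2|b|^q .$$

Apply this to the coordinate on which $g$ is supported, and use the concavity of $u\mapsto u^{1/q}$.

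**(ii)** We first prove a general claim. Let $\Psi$ be even with $\Psi(0)=0$. Suppose that $\Psi-\lambda\|\cdot\|_2^2$ is convex for some $\lambda>0$, and that $\Psi(tx)\le t^P\Psi(x)$ for all $t\ge1$. Then $\mathcal K=\{\Psi\le1\}$ is $(2,P/(4\lambda))$-regular.

To see this, let $v=v(L)$. Then $\Psi(v)=1$, and $L=\nu\zeta$ for some $\nu>0$ and $\zeta\in\partial\Psi(v)$. Since $1+(t-1)\langle\zeta,v\rangle\le\Psi(tv)\le t^P$, we have $\langle\zeta,v\rangle\le P$. Hence $\nu\ge N(L)/P$.

For $y\in\mathcal K$, strong convexity gives $\langle\zeta,y-v\rangle\le-\lambda\|y-v\|_2^2$. Therefore

$$\langle L+g,y\rangle-N(L)-\langle g,v\rangle\le\langle g,y-v\rangle-\nu\lambda\|y-v\|_2^2\le\frac{P|g|^2}{4\lambda N(L)} .$$

This proves the claim. Now let $a\in\mathcal B_p$ be $s$-sparse, and note that $p^{2/p}\le3$.

*Case $p\varepsilon\le1$.* Take $\alpha^p=p\varepsilon/(2s)$ and

$$\Psi(x)=\sum_i\max\{|x_i|^p,\alpha^{p-2}x_i^2\}.$$

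The function $(|u|^p-\alpha^{p-2}u^2)_+$ is convex, so the claim applies with $P=p$ and $\lambda=\alpha^{p-2}$. We have $P/(4\lambda)\le2(s/\varepsilon)^{1-2/p}$ and

$$\Psi((1-\varepsilon)a)\le e^{-p\varepsilon}+p\varepsilon/2\le1 .$$

*Case $p\varepsilon>1$, including $p=\infty$.* Take $\lambda=\varepsilon s^{2/p-1}$, $\Psi(x)=\|x\|_p^2+\lambda\|x\|_2^2$ and $P=2$. Then

$$\frac P{4\lambda}=\tfrac12\varepsilon^{-2/p}(s/\varepsilon)^{1-2/p}\le2(s/\varepsilon)^{1-2/p},\qquad\Psi((1-\varepsilon)a)\le(1-\varepsilon)^2(1+\varepsilon)\le1 .$$

In both cases $\mathcal K\subset\mathcal B_p$. ∎

### D.3 Proof of Theorem 2.7

The learner chooses its strategy according to the smallest term of (1). Playing $0$ gives regret at most $T$, so assume $\mathfrak r<T$. This implies $T\ge k$. Fix an optimal action $a$ supported on $S$.

**Second term.** Combine Proposition 2.5 with Lemma 2.6(i).

**Third term.** Take $\varepsilon=(ks^{1-2/p}/T)^{q/(2+q)}$. The third term equals $\varepsilon T$, so $\varepsilon<1$ when it is the minimum. Proposition 2.5 and Lemma 2.6(ii) give

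$$\mathrm{Reg}_T\le\varepsilon T+C\sqrt{(s/\varepsilon)^{1-2/p}kT}\,\log T\le C\varepsilon T\log T .$$

**Fourth term.** For every compact action set in $\mathbb R^s$ with scalar losses in $[-1,1]$, Bubeck et al. (2012) give a strategy with expected regret $O(s\sqrt{T\log T})$ against oblivious sequences. We use it on the $s$-dimensional $l_p$-ball.

Select each round in advance with probability $T^{-1/2}$. In a selected round, play a probe with the identified coordinates set to zero. Let $i_1,i_2,\dots$ be the coordinates identified in this way. In the other rounds, obtain an action $u$ from the base strategy. Play $u_j$ on each identified coordinate $i_j$ and zero elsewhere, and pass on the feedback.

Conditionally on the probes and their times, the base strategy faces an oblivious sequence. Its $j$-th entry is $\ell_{t,i_j}$ once $i_j$ is identified, and zero before. We compare with the point $(a_{i_j})_j$, padded with zeros. The true regret of a round without a probe exceeds the base regret by at most $|\langle(\ell_t)_{S_t^c},a\rangle|$, where $S_t$ is the identified set.

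This excess is at most 1 in an open round, defined as in Appendix C, and at most $d\delta$ otherwise. An open round identifies a new coordinate with probability $T^{-1/2}$, so the expected number of open rounds is at most $s\sqrt T$. The probes cost at most $2\sqrt T$ in expectation. The total is $O(s\sqrt{T\log T})$. ∎

## E Proof of Theorem 2.8

The action is feasible because $\|w\|_p\le1$. Since $|z|\le2$, induction gives $|\hat L_i|\le2b_i^2$. Thus $1/\gamma_i\le3b_i$ when $b_i>0$, and every update after the first raises $b_i$ by at most 2. In particular, $\|b\|_1\le10T$.

Write $N=\|\phi\|_q$ and $u_i=(1-\gamma_i)\operatorname{sgn}(\hat L_i)$. We will use

$$\max\{b_i,\ (b_i+|\hat L_i|)/2\}\le\phi_i\le b_i+|\hat L_i| .\tag{6}$$

It implies $\|b\|_q\le N\le300T^2$.

**Decoding.** Let $j$ be the active coordinate, and assume the event $\mathcal E$ of Appendix B.1. If coordinate $j$ takes its probe value, Lemma 2.2 applies.

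Otherwise $|A_j|\ge w_j/2\ge5/N>2\kappa$, while $x_i\le\kappa^2$ for all $i$. If $j\in J$, every ratio $|y/x_i|$ exceeds 2. If $j\notin J$, every ratio is at most $d\kappa^2$. In both cases the output is "empty", and the ideal run also enforces this output outside $\mathcal E$.

Consequently, the increment $\hat\ell_t$ of $\hat L$ satisfies $\|\mathbb E_t\hat\ell_t-\ell_t\|_1\le\delta$. The learner's conditional expected loss is at most $-\sum_iw_iu_i\ell_{t,i}+2\delta$.

**One update.** We claim that an update of coordinate $i$ satisfies

$$N'-N\le w_iu_i\hat\ell_{t,i}+C(\|b'\|_q-\|b\|_q),\tag{7}$$

where primes denote the new values.

For the first update, $w_i=0$ and $\phi_i'\le2b_i'$. Then (7) follows from $N\ge\|b\|_q$ and the concavity of $v\mapsto v^{1/q}$.

For a later update, put $\omega=1/\gamma_i\in[1,3b_i]$ and $\eta=b_i'-b_i$. Then

$$\frac\omega{3b_i}\le\eta\le\frac\omega{2b_i},\qquad|\hat\ell_{t,i}|\le2\omega\le\frac{b_i+|\hat L_i|}5 .$$

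The derivatives of $\phi$ satisfy

$$\partial_L\phi=\frac L{b+|L|},\qquad\partial_L^2\phi=\frac b{(b+|L|)^2},\qquad\partial_b\phi\le2-\log\Big(1+\frac{|L|}b\Big).$$

Changing $\hat L_i$ raises $\phi_i$ by at most $u_i\hat\ell_{t,i}+4/b_i$. Changing $b_i$ then raises it by at most $(3-\log\omega)\eta$. So $\phi_i'\le\phi_i+\Delta$, where

$$\Delta=u_i\hat\ell_{t,i}+(15-\log\omega)\eta,\qquad|\Delta|\le3\omega .$$

For $v\ge-1$ we have $(1+v)^q\le1+qv+v^2$. Together with concavity and (6), this gives

$$N'-N\le w_i(\Delta+\Delta^2/\phi_i)\le w_iu_i\hat\ell_{t,i}+w_i(69-\log\omega)\eta .$$

By (6), $w_i\le\omega(b_i/\|b\|_q)^{q-1}$. The function $\omega(69-\log\omega)$ is bounded above by a universal constant. By convexity of the norm, $(b_i/\|b\|_q)^{q-1}\eta\le\|b'\|_q-\|b\|_q$. This proves (7).

**Putting things together.** From now on, $N$, $b$ and $\hat L$ denote final values. Summing (7), the learner's expected loss is at most $-\mathbb EN+C\,\mathbb E\|b\|_q+1$.

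The definition of $\phi$ gives $N\ge\|\hat L\|_q-\|b\|_q\log(1+20T)$. Jensen's inequality gives $\mathbb E\|\hat L\|_q\ge\|\sum_t\ell_t\|_q-1$. Hence

$$\mathrm{Reg}_T\le C\,\mathbb E\|b\|_q\log T+C .$$

Each round raises $\|b\|_2^2$ by at most 100 in expectation, and $b$ has at most $\min\{s,T\}$ nonzero entries. Therefore $\mathbb E\|b\|_q\le10\min\{s,T\}^{1/2-1/p}\sqrt T$. ∎

## F Proof of Theorem 3.1

For $k=1$, let $n=\min\{s,T\}$. Activate each of $n$ coordinates $\lfloor T/n\rfloor$ times with independent uniform signs, and use zero losses in the remaining rounds. The learner's expected loss is zero. By Khintchine's inequality, $\mathbb E\|\sum_t\ell_t\|_q\ge\frac12n^{1/q-1/2}\sqrt T=\mathfrak r/2$.

Now let $k\ge2$. We may assume $k\le T$, since replacing a larger $k$ by $T$ leaves $\mathfrak r=T$ unchanged. We first study Gaussian gains, and truncate them in Appendix F.5.

### F.1 Construction

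Fix $\rho\in(0,1]$ and positive integers $j,n,M$ such that

$$n\mid M,\qquad nj\le k-1,\qquad D:=Mj\le s-1 .$$

We use an anchor coordinate, labeled $0$, and $D$ further coordinates. These are divided into $M$ groups of size $j$. The groups are arranged in blocks of $n$ groups each.

Draw $\theta$ uniformly from $[-1,1]^D$. In each round, independently draw a uniform group $G$, and let $B$ be its block. The gain vector is

$$X=(1+6\xi_0)e_0+j^{-1/q}\big(\rho(1+\zeta)\theta_G+\xi_G\big)+k^{-1}\xi'_B,$$

where $\xi_0$, $\zeta$ and the entries of $\xi,\xi'$ are fresh standard Gaussians. The supports satisfy Assumption 1. Put

$$\varepsilon=\rho j^{-1/q}/M,\qquad\Delta=\varepsilon D^{1/q}=\rho M^{-1/p},\qquad \chi=\Delta^q\le1 .$$

Then $\mathbb E[X\mid\theta]=e_0+\varepsilon\theta$. We write an action as $(x_0,x)$ with $x\in\mathbb R^D$.

### F.2 Information in one round

Let $F(x_0,x,\theta)$ be the trace of the Fisher information about $\theta$ in one observation.

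**Lemma F.1.** *For every action in $\mathcal B_p$ and every $\theta$, we have $F\le C\rho^2\log(2k)/n$. If $x_0\ge1/2$, we also have $F\le C\varepsilon^2\|x\|_2^2$.*

*Proof.* After subtracting $x_0$, the observation is a uniform mixture of the laws $\mathcal N(u_G,\sigma_G^2)$, where

$$u_G=\rho j^{-1/q}\langle\theta_G,x\rangle,\qquad w_G=j^{-1/q}\|x_G\|_2,\qquad\sigma_G^2=36x_0^2+k^{-2}\|x_B\|_2^2+w_G^2+u_G^2 .$$

By Hölder's inequality, both $|u_G|$ and $w_G$ are at most $\|x_G\|_p\le\min\{1,\|x_B\|_2\}$.

If $x_0=0$ and $x_B=0$, block $B$ contributes an atom at zero. Its mass does not depend on $\theta$, so we omit such blocks below.

Let $\varphi_G$ be the density of component $G$, and put $t_G=(y-u_G)/\sigma_G$. Both the mean and the variance depend on $u_G$. Since $|u_G|\le\sigma_G$,

$$\Big|\frac{\partial\log\varphi_G}{\partial u_G}\Big|=\Big|\frac{t_G}{\sigma_G}+\frac{u_G(t_G^2-1)}{\sigma_G^2}\Big|\le\frac{2(1+t_G^2)}{\sigma_G}.$$

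The gradients $\nabla_\theta u_G$ have disjoint supports and Euclidean norms $\rho w_G$. Hence

$$F\le\frac{4\rho^2}M\int\frac{\sum_G(w_G/\sigma_G)^2(1+t_G^2)^2\varphi_G^2}{\sum_G\varphi_G}\,dy .\tag{8}$$

*First bound.* Use $w_G\le\sigma_G$, split the numerator by blocks, and keep only the corresponding block in each denominator. This gives

$$F\le\frac{4\rho^2}M\sum_B\int\max_{G\subset B}(1+t_G^2)^2\varphi_G\,dy .$$

Fix $B$ and let $\sigma^2=36x_0^2+k^{-2}\|x_B\|_2^2$. Every $G\subset B$ satisfies $\sigma\le\sigma_G\le2k\sigma$. Using $|u_G|\le\sigma_G$ again,

$$(1+t_G^2)^2\varphi_G(y)\le\frac{C\sigma_G}{\sigma_G^2+y^2}\le C\min\Big\{\frac1\sigma,\frac1{|y|},\frac{2k\sigma}{y^2}\Big\}.$$

The last expression has integral at most $C\log(2k)$. There are $M/n$ blocks, which proves the first bound.

*Second bound.* Let $\tau^2=36x_0^2\in[9,36]$. Every group satisfies $\tau^2\le\sigma_G^2\le\tau^2+3\le\frac43\tau^2$ and $|u_G|\le1$. For any two groups $G,G'$, it follows that

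$$\varphi_G^2/\varphi_{G'}\le C\exp\big(-y^2/(4\tau^2)+C|y|\big).$$

The denominator of (8) is at least $M\min_{G'}\varphi_{G'}$. Therefore

$$F\le C\rho^2M^{-2}\sum_Gw_G^2=C\varepsilon^2\|x\|_2^2.\qquad∎$$

### F.3 From information to regret

**Proposition F.2.** *There is a universal $c_0>0$ with the following property. If*

$$T\chi\le c_0\min\Big\{\frac{nD}{\rho^2\log(2k)},\ D\sqrt T\Big\},\tag{9}$$

*then every learner has expected regret at least $T\chi/20$ on the gains $X_1,\dots,X_T$.*

*Proof.* We may assume that the learner is deterministic. By Jensen's inequality, the best fixed action has expected gain per round at least

$$\mathbb E\|(1,\varepsilon\theta)\|_q\ge(1+(\Delta/2)^q)^{1/q}\ge(1+\chi/4)^{1/2}\ge1+\chi/10 .\tag{10}$$

Let $(x_{t,0},x_t)$ be the learner's actions, and put $\bar x=\frac1T\sum_tx_t$. Define $\omega\ge0$ by

$$\omega\chi=\frac1T\sum_t\mathbb E(1-x_{t,0}).$$

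The learner's expected gain per round is $1-\omega\chi+\varepsilon\,\mathbb E\langle\theta,\bar x\rangle$.

Feasibility gives $\|x_t\|_p\le2(1-x_{t,0})^{1/p}$. We also have $\Delta\chi^{1/p}=\chi$. Hölder's and Jensen's inequalities therefore give

$$\varepsilon\,\mathbb E\langle\theta,\bar x\rangle\le2\chi\omega^{1/p},\qquad\frac{\varepsilon^2}T\sum_t\mathbb E\|x_t\|_2^2\le\frac{4\chi^2\omega^{2/p}}D .\tag{11}$$

If $\omega\ge4$, the learner's gain per round is at most 1, and (10) finishes the proof. So assume $\omega<4$.

Let $\pi_\theta$ be the density of the observation sequence with respect to the $T$-fold product of Lebesgue measure plus a unit atom at zero. It is smooth in $\theta$, and the set where it is positive does not depend on $\theta$. Let $V=\nabla_\theta\log\pi_\theta$.

The one-round scores are martingale differences, so $\mathbb E\|V\|_2^2=\sum_t\mathbb EF(x_{t,0},x_t,\theta)$. By Markov's inequality, the expected number of rounds with $x_{t,0}<1/2$ is at most $2\omega\chi T$. Lemma F.1, (11) and (9) now give

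$$\frac{\mathbb E\|V\|_2^2}D\le C\Big(\frac{T\chi\rho^2\log(2k)}{nD}+\frac{T\chi^2}{D^2}\Big)\le C(c_0+c_0^2)\le\frac1{1600}$$

for a sufficiently small $c_0$.

For each fixed observation sequence, integration by parts gives

$$\int_{-1}^1\theta_i\,\pi_\theta\,d\theta_i=\int_{-1}^1\frac{1-\theta_i^2}2\,\partial_i\pi_\theta\,d\theta_i .$$

The vector $\bar x$ is a bounded function of the observations, and $V$ is square integrable. By Fubini's theorem, Cauchy–Schwarz and (11),

$$\varepsilon\,\mathbb E\langle\theta,\bar x\rangle=\varepsilon\,\mathbb E\sum_i\frac{1-\theta_i^2}2\bar x_iV_i\le\chi\omega^{1/p}\sqrt{\frac{\mathbb E\|V\|_2^2}D}\le\frac\chi{20}.$$

Comparing with (10) completes the proof. ∎

### F.4 Choice of parameters

Let $M_*=\min\{s,(T/k)^{1/q}\}$, and define $\rho_*$ by $T\rho_*^qM_*^{1-q}=\mathfrak r$. We claim that

$$\rho_*\le1,\qquad\mathfrak r\rho_*^2\le kM_*,\qquad\mathfrak r\le\max\{k,M_*\}\sqrt T .\tag{12}$$

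The first inequality holds because $TM_*^{1-q}\ge k^{1/p}T^{1/q}\ge\mathfrak r$. For the other two there are two cases.

- If $M_*=s$, the second is equivalent to $\mathfrak r^{2+q}\le k^qs^{2-q}T^2$, which holds by (1). The third follows from $\mathfrak r\le s\sqrt T$.
- Otherwise $kM_*=k^{1/p}T^{1/q}\ge\mathfrak r$, which gives the second. Also $T=kM_*^q\ge\min\{k,M_*\}^2$, which gives the third.

Now set

$$M_0=\min\{s-1,\lfloor(T/k)^{1/q}\rfloor\},\quad n=\min\{M_0,k-1\},\quad M=n\lfloor M_0/n\rfloor,\quad j=\lfloor(k-1)/n\rfloor .$$

Either $j=1$ or $M=n$, and in both cases $D\le s-1$. Moreover, $M_*/4\le M\le M_*$ and $k/4\le nj\le k-1$. Hence

$$nD\ge kM_*/16,\qquad D\ge\max\{k,M_*\}/4 .$$

Take $\rho=c_1\rho_*(\log2k)^{-1/(2+q)}$ with $c_1\in(0,1]$. Then

$$T\chi=c_1^q(\log2k)^{-q/(2+q)}(M_*/M)^{q-1}\,\mathfrak r .$$

By (12), we have $T\chi\rho^2\log(2k)\le64c_1^3nD$ and $T\chi\le16c_1D\sqrt T$. So (9) holds for a small universal $c_1$. Finally,

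$$T\chi\ge c_1^2\,\mathfrak r/\sqrt{\log2k}\ge c_1^2,\tag{13}$$

where the last step uses $\mathfrak r\ge\sqrt T$ and $k\le T$.

### F.5 Bounded losses

The construction uses at most $2kT\le2T^2$ Gaussians. Let $A=C_1\sqrt{\log T}$ with $C_1\ge1$, and let $\Omega$ be the event that all of them have absolute value at most $A$. Then $\mathbb P(\Omega^c)\le4T^2e^{-A^2/2}$.

On $\Omega$ we have $\|X_t\|_q\le11A$ for every $t$. Without conditioning, $(\mathbb E\|X_t\|_q^2)^{1/2}\le11$.

The adversary draws the whole sequence before the game. It uses $\ell_t=-X_t/(11A)$ on $\Omega$, and the zero sequence otherwise. These losses lie in $\mathcal B_q$ and satisfy Assumption 1.

Extend the learner arbitrarily to all real feedback. Its realized regret on the untruncated scaled sequence is at most $2\sum_t\|X_t\|_q/(11A)$ in absolute value. By Proposition F.2 and Cauchy–Schwarz, its expected regret on the bounded sequence is at least

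$$\frac1{11A}\Big(\frac{T\chi}{20}-22T\sqrt{\mathbb P(\Omega^c)}\Big).$$

By (13), a large universal $C_1$ makes the subtracted term at most $T\chi/40$. Some deterministic loss sequence therefore forces regret at least

$$\frac{c\,\mathfrak r}{\sqrt{\log T\,\log2k}}\ge\frac{c'\,\mathfrak r}{\log T}.\qquad∎$$
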